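\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dfz}{\triangleq}

\begin{document}
\title{Consistent Tomography under Partial Observations over Arbitrary Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer records $K$ of the $N$ agents of a diffusion network and must decide which of them directly influence one another. Matta and Sayed proved that a vanishing fraction of errors is achievable when the graph is Erd\H{o}s--R\'enyi and the combination matrix is symmetric. Later work obtained exact recovery, still under symmetry. We remove both the symmetry and the graph model. The network may be any directed graph with weights of order $1/d$, and the observed agents form a random fraction $\xi=K/N$ of it. We give a polynomial-time estimator, which uses neither $N$ nor $\xi$, that recovers every observed edge and its direction once $\xi d\ge C\ln K$ and $Cd^2\ln K$ time samples are available. For Gaussian data, both conditions are necessary up to constants, and the first remains necessary with unlimited data. If the column sums are bounded and only the error probability of each individual pair must vanish, the necessary and sufficient condition on the observed fraction becomes $\xi d\to\infty$. On sparse directed Erd\H{o}s--R\'enyi graphs, the same estimator succeeds for all observed sets simultaneously.
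\end{abstract}

\begin{IEEEkeywords}
Network tomography, diffusion networks, directed graphs, latent agents, causation, sample complexity.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} many networked systems, each agent repeatedly averages the states of its neighbors and then incorporates fresh data. The signals produced in this way carry information about who listens to whom, and network tomography seeks to extract it.

The task is hardest when only some agents can be monitored. Two observed signals may be related because one agent listens to the other, or because latent agents feed both with different delays. If influence is reciprocal, an exact algebraic identity separates the two explanations. If it is directed, as in questions of causation, the two explanations can produce identical observations. This article determines how much of a directed network must be observed, and for how long, to remove the ambiguity.

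\subsection{Related Work}
Our starting point is the achievability theorem of Matta and Sayed \cite[Thm.~2]{MS}. It concerns connected Erd\H{o}s--R\'enyi graphs with vanishing edge probability $p_N$, symmetric weights, and a fixed observed fraction. It shows that the Granger estimator, computed from exact correlations, misclassifies a vanishing fraction of the interacting pairs and of the non-interacting pairs. The problems left open in \cite{MS} include asymmetric matrices, other graph models, a maximum-error criterion, and finite samples.

Much has since been proved for symmetric matrices; see the survey \cite{Survey}. Exact recovery is known for a fixed number of observed agents \cite{SMS}, for $Np_N/\ln N\to\infty$ \cite{MSS}, and for preferential attachment graphs \cite{CMS}. Chen, Wang and Shen \cite{CWS} observed that the difference between the one-lag and three-lag correlations returns the observed weights with no bias. Vu, Lokhov and Vuffray \cite{VLV} proved that, for every stable symmetric matrix, logarithmically many samples give this estimator any fixed entrywise accuracy. The identity behind these last two results fails without symmetry.

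The guarantees known to us for directed networks restrict the latent part. In \cite{Geiger} there are at most as many latent as observed series, and either the noise is non-Gaussian or the latent series receive no feedback. In \cite{JS} the latent effect has low rank, and in \cite{SEKZ} the latent subgraph is acyclic. These conditions exclude a general network in which most agents are hidden.

Our method borrows several ideas. Reweighting a random sample goes back to Horvitz and Thompson \cite{HT}, and Dunn and Battistin \cite{DB} derived an approximate correction for randomly hidden nodes in weakly coupled kinetic Ising models. Replacing a hidden input by a nonnegative combination of observed series is the principle of synthetic controls \cite{ADH}. In proximal causal inference, a solution of observable moment equations can identify an effect even when that solution is not unique \cite{MGT,KMU}; a related residual appears in \cite{Geiger}. Fitting Yule--Walker equations in maximum norm by linear programming appears in \cite{HLL}.

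\subsection{Main Result}
We show that randomness in the choice of the observed agents can replace both the randomness of the graph and its symmetry. Let the nonzero weights between agents lie in $[\tau/d,1/d]$, so that $d$ plays the role of $Np_N$ in \cite{MS}. For \emph{every} such directed network, Theorem~\ref{th:main} gives exact recovery of the observed subgraph from $T$ samples when
\begin{equation}
\boxed{\xi d\ge C\ln K\quad\text{and}\quad T\ge C\,d^2\ln K.}
\label{eq:summary}
\end{equation}
The graph may contain hubs, dense clusters and feedback loops, the self-weights are arbitrary, and $\xi$ may vanish. For fixed $\xi$, the first condition asks for $d$ of order $\ln N$, the order of the degrees at the connectivity threshold in \cite{MS}.

Theorem~\ref{th:conv} shows that, for Gaussian inputs and $\tau$ below an explicit constant, no estimator can improve the order of either condition. The two theorems also show that $\xi d\to\infty$ is the threshold for pairwise consistency, a weaker criterion analogous to that of \cite{MS}. Theorem~\ref{th:fixed} treats observed sets that are not random. It covers directed Erd\H{o}s--R\'enyi graphs, and it shows that our estimator retains the exactness of \cite{CWS,VLV} on all symmetric matrices.

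\emph{Notation.} Signals are written in boldface. The entries of a matrix $Z$ are $z_{ij}$ or $[Z]_{ij}$. The principal submatrix on $\Omega$ is $Z_\Omega$, and it keeps the original indices. The matrix $Z^{[\theta]}$ is $Z$ with its diagonal multiplied by $\theta$. Inequalities between matrices are entrywise. The constants $C$, and those implied by $O(\cdot)$, depend only on the step-size and the input distribution, except in \eqref{eq:summary}, where they also depend on $\tau$.

\section{The Problem}
\subsection{The Diffusion Network}
As in \cite{MS}, the outputs of the $N$ agents obey
\begin{equation}
\bm y_n=A\bm y_{n-1}+\mu\bm x_n .
\end{equation}
The step-size $\mu\in(0,1)$ is fixed, and $A$ is nonnegative with row sums $\rho\dfz1-\mu$. Agent $i$ listens to agent $j\ne i$ when $a_{ij}>0$. The inputs $\bm x_i(n)$ are i.i.d.\ with zero mean and unit variance. They are assumed sub-Gaussian in statements about finitely many samples. The network is in steady state.

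For an integer $1\le d\le N$, let $\mathscr A(d)$ be the class of all such matrices whose off-diagonal entries are at most $\delta\dfz1/d$. For $\tau\in(0,1]$, let $\mathscr A(d,\tau)$ be the subclass whose nonzero off-diagonal entries are at least $\tau/d$. For example, uniform averaging on any directed graph whose neighborhoods have between $d$ and $\kappa d$ members belongs to $\mathscr A(d,\rho/\kappa)$. We write $A=D+M$, where $D$ is diagonal and $M$ has zero diagonal.

The correlation matrices $R_t\dfz\E[\bm y_{n+t}\bm y_n^{\top}]$ satisfy
\begin{equation}
R_t=\mu^2\sum_{u\ge0}A^{u+t}(A^u)^{\top},\qquad R_{-t}=R_t^{\top}\qquad(t\ge0).
\label{eq:series}
\end{equation}
We denote by $L_t$ the matrix $R_t$ with its diagonal set to zero.

\subsection{The Tomography Procedure}
The observer sees $T+3$ consecutive outputs of a set $\Omega$ of $K\ge2$ agents, and $\xi\dfz K/N$. It forms
\[
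\hat R_t=\frac1T\sum_{n=1}^T[\bm y_{n+t}]_\Omega[\bm y_n]_\Omega^{\top},\qquad \hat R_{-t}=\hat R_t^{\top}\qquad(0\le t\le3).
\]
Let $\eta$ be the largest entrywise error of these estimates. The case $T=\infty$ means that the observed correlations are known, so that $\eta=0$.

\begin{lemma}[Size of the correlations]\label{lem:size}
Let $A\in\mathscr A(d)$.
\begin{enumerate}
\item[(i)] For every $t$, the entries of $L_t$ lie in $[0,\delta]$.
\item[(ii)] For every $k$ and $t$, $0\le[R_t]_{kk}\le[R_0]_{kk}$ and $\mu^2\le[R_0]_{kk}\le\mu$.
\item[(iii)] For every fixed $\Omega$ and $T\ge\ln K$, we have $\eta\le C\sqrt{(\ln K)/T}$ with probability at least $1-1/K$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:size}.\end{IEEEproof}

Correlating $\bm y_{n+t}$ with the innovation $\bm y_n-A\bm y_{n-1}=\mu\bm x_n$ gives
\begin{equation}
R_t-R_{t+1}A^{\top}=\begin{cases}\mu^2A^t,&t\ge0,\\0,&t<0.\end{cases}
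\label{eq:innov}
\end{equation}
Thus the innovation of agent $j$ is uncorrelated with the present and past of all other agents, while its correlation with the next output of agent $i$ is $\mu^2a_{ij}$. The observer cannot form this innovation, because most neighbors of $j$ may be hidden. We therefore look for weights $b$ on the observed agents that imitate it.

Fix $j\in\Omega$. Let $\hat a_j$ minimize $|[\hat R_1]_{jj}-a[\hat R_0]_{jj}|$ over $a\in[0,1]$, and let
\[
\mathcal B_j=\Big\{b\in\mathbb R^\Omega:\ b\ge0,\ b_j=\hat a_j,\ \textstyle\sum_{k\ne j}b_k\le2\Big\}.
\]
For $\theta\in[0,1]$, $b\in\mathcal B_j$ and $k\in\Omega\setminus\{j\}$, define the residuals
\begin{equation}
\hat r_t(k;\theta,b)=[\hat R_t]_{kj}-[\hat R_{t+1}^{[\theta]}b]_k .
\label{eq:res}
\end{equation}
The parameter $\theta$ has a simple meaning. Inflating the weight of an observed neighbor compensates for the hidden ones, but it also inflates the correlation of that neighbor with itself. Shrinking the diagonal undoes the second effect.

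Let $\hat\delta$ be the largest absolute off-diagonal entry of $\hat R_0$ and $\hat R_1$. Choose any $(\hat\theta,\hat b)\in[0,1]\times\mathcal B_j$ that minimizes the cost
\begin{equation}
\max_{k\in\Omega\setminus\{j\}}\ \max\Big\{\hat\delta\,b_k,\ \max_{-3\le t\le0}|\hat r_t(k;\theta,b)|\Big\}.
\label{eq:cost}
\end{equation}
For $i\in\Omega\setminus\{j\}$, our estimate of $\mu^2a_{ij}$ is $\hat r_1(i;\hat\theta,\hat b)-\hat r_{-3}(i;\hat\theta,\hat b)$, that is,
\begin{equation}
\boxed{\hat c_{ij}=[\hat R_1-\hat R_3^{\top}]_{ij}-\big[(\hat R_2-\hat R_2^{\top})\,\hat b\big]_i .}
\label{eq:est}
\end{equation}
None of $N,\xi,\mu,d,\tau$ enters this construction. Up to a transposition, the first term is the estimator of \cite{CWS}. The second term corrects for asymmetry.

\section{Error Due to the Latent Agents}
We first give a deterministic condition under which \eqref{eq:est} is accurate. For $\zeta\in(0,1]$, put $\tilde M\dfz\zeta^{-1}M_\Omega$. Call an agent $i\in\Omega$ \emph{$(\zeta,\lambda)$-typical} if
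\begin{equation}
\sum_{\ell\in\Omega}\tilde m_{i\ell}\le2
\qquad\text{and}\qquad
\Big|[ML_t]_{ik}-\sum_{\ell\in\Omega}\tilde m_{i\ell}[L_t]_{\ell k}\Big|\le\lambda
\label{eq:typ}
\end{equation}
for all $k\in\Omega\setminus\{i\}$ and $|t|\le2$. In words, the observed neighbors of $i$ behave like a fair sample, at rate $\zeta$, of all its neighbors.

\begin{theorem}[Error at typical pairs]\label{th:det}
Let $A\in\mathscr A(d)$. If two distinct agents $i,j\in\Omega$ are $(\zeta,\lambda)$-typical, then
\begin{equation}
\boxed{|\hat c_{ij}-\mu^2a_{ij}|\le C\big(\lambda+\delta^2/\zeta+\eta\big).}
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:det}.\end{IEEEproof}

The theorem does not assert that $\hat\theta$ is close to $\zeta$, or that $\hat b$ is close to a row of $\tilde M$. Its proof shows that \emph{every} pair of small cost yields the right output. No matrix is inverted, so no condition on the spectrum or the structure of the graph is needed.

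For fixed $\theta$, minimizing \eqref{eq:cost} is a linear program. The cost is $2(1+\eta)$-Lipschitz in $\theta$, and the proof uses only an upper bound on the cost. Restricting $\theta$ to a grid of spacing $T^{-1/2}$ therefore adds $O(T^{-1/2})$ to the error. This gives a polynomial-time procedure with the same rates.

\section{Consistent Tomography over Directed Graphs}
\subsection{Randomly Chosen Agents}
We say that $\Omega$ is \emph{random} if it is a uniform $K$-subset of the agents, independent of the inputs. A fixed $\Omega$ in a random network whose law is invariant to renumbering is a special case.

\begin{theorem}[Achievability over arbitrary directed networks]\label{th:main}
Let $A\in\mathscr A(d)$, let $\Omega$ be random, and let $T\ge\ln K$.

(a) With probability at least $1-2/K$,
\begin{equation}
\boxed{\max_{i\ne j\in\Omega}d\,|\hat c_{ij}-\mu^2a_{ij}|\le C\left(\sqrt{\frac{\ln K}{\xi d}}+\sqrt{\frac{d^2\ln K}{T}}\right).}
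\label{eq:main}
\end{equation}
In particular, let $A\in\mathscr A(d,\tau)$, $\xi d\ge C'\tau^{-2}\ln K$ and $T\ge C'\tau^{-2}d^2\ln K$, for a large enough constant $C'$. Then, with the same probability, the rule $\hat c_{ij}>\mu^2\tau/(2d)$ selects exactly the directed edges within $\Omega$.

(b) Suppose that the column sums of $A$ are at most a constant $\kappa$, that $\xi d\to\infty$, and that $T/(d^2\ln K)\to\infty$. Then, for every $\epsilon>0$, uniformly over such $A$ and over $i\ne j$,
\begin{equation}
\P\big[\,d\,|\hat c_{ij}-\mu^2a_{ij}|>\epsilon\ \big|\ i,j\in\Omega\,\big]\longrightarrow0 .
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

Part (a) is a maximum-error statement: the two clusters of \cite{MS} appear with no misplaced pair. If $\Omega$ contains an edge, knowledge of $\tau$ alone suffices to separate them. Indeed, once all errors are at most $\mu^2\tau^2/(8d)$, the threshold $(\tau/2)\max_{i\ne j}\hat c_{ij}$ lies between the clusters.

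In part (b), $\xi d$ may diverge arbitrarily slowly. For $A\in\mathscr A(d,\tau)$, the expected numbers of missed and false edges are then vanishing fractions of the expected numbers of interacting and non-interacting observed pairs, respectively.

\subsection{Arbitrarily Chosen Agents}
For some networks the choice of $\Omega$ is immaterial. Define the \emph{overlap}
\[
\chi\dfz\max_{i\ne k}\max\big\{[M^2]_{ik},[MM^{\top}]_{ik}\big\},
\]
which weighs two-step paths and shared neighbors.

\begin{theorem}[Every observed set]\label{th:fixed}
For every $A\in\mathscr A(d)$, every $\Omega$ and all distinct $i,j\in\Omega$,
\begin{equation}
\boxed{|\hat c_{ij}-\mu^2a_{ij}|\le C(\chi+\delta^2+\eta).}
\label{eq:fixed}
\end{equation}
If $A$ is symmetric, the error is at most $8\eta$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:fixed}.\end{IEEEproof}

The last assertion is inherited from \cite{CWS,VLV}. Since every combination matrix lies in $\mathscr A(1)$, it shows that \eqref{eq:est} has zero error under the hypotheses of \cite[Thm.~2]{MS}. The first assertion gives the directed counterpart of that theorem.

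\begin{corollary}[Erd\H{o}s--R\'enyi graphs]\label{cor:ER}
Consider a directed or undirected Erd\H{o}s--R\'enyi graph with $Np_N\ge\ln N$ and $p_N\to0$. Assign the weights in any way such that, with probability tending to one, $\tau\le Np_Na_{ij}\le\kappa$ on all edges, for constants $\tau,\kappa>0$. Let $T=\infty$. Then, with probability tending to one, the rule $Np_N\hat c_{ij}>\mu^2\tau/2$ recovers the observed subgraph for all sets $\Omega$ simultaneously.
\end{corollary}
\begin{IEEEproof}
Take $d=\lfloor Np_N/\kappa\rfloor$. For $i\ne k$, the number of two-step paths and the number of shared neighbors are binomial with parameters $N-2$ and $p_N^2$. For fixed $\epsilon>0$ and large $N$, each exceeds $\epsilon Np_N$ with probability at most $(ep_N/\epsilon)^{\epsilon Np_N}=o(N^{-2})$. Hence $d\chi\to0$ in probability, and \eqref{eq:fixed} applies.
\end{IEEEproof}

The corollary includes uniform averaging on a directed graph with $p_N=2(\ln N)/N$, where all in-degrees are of order $Np_N$. This case was examined in \cite{MS} by simulation only.

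\section{Limits of Tomography}
\subsection{An Edge That Latent Agents Can Imitate}
Put $\alpha=\rho/2$ and $q=\alpha^3/(1+4\alpha^2)$, so that $q\ge\rho^3/16$. Say that a block of $d$ agents \emph{listens with mass $c$} to another such block if each agent of the first gives weight $c/d$ to each agent of the second. A \emph{module} consists of nine blocks of size $d$, connected as follows.
\begin{itemize}
\item The agents of $U$ have self-weight $\rho$ and no neighbors. All other agents have self-weight $\alpha$.
\item Along the chains $U\to H_1\to J_1\to P_1$ and $U\to H_2\to J_2\to P_2$, each block listens to its predecessor with mass $\alpha$.
\item Block $J_3$ listens to $H_2$ with mass $\alpha$.
\item Block $V$ listens to each of $H_1,J_1,P_1,P_2$ with mass $q$, and to $J_2$ with mass $q/\alpha^2$.
\end{itemize}
The row sums equal $\rho$, the column sums are at most $2$, and the nonzero off-diagonal weights lie in $[q/d,1/d]$. Block $V$ listens to $J_1$ but not to $J_3$.

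\begin{lemma}[Indistinguishable pairs]\label{lem:module}
For $i\in V$, $j\in J_1$ and $j'\in J_3$, the processes $(\bm y_i,\bm y_j)$ and $(\bm y_i,\bm y_{j'})$ have the same correlations at all lags. For Gaussian inputs they have the same law.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:conv}.\end{IEEEproof}

\subsection{Necessary Conditions}
\begin{theorem}[Converse]\label{th:conv}
Let the inputs be Gaussian, let $\tau\le\min\{\mu,\rho^3/16\}$, and let $\xi\le\xi_0$ for a constant $\xi_0<1$. Consider any estimator, which may know $N,\mu,d,\tau$ and $\Omega$. Worst cases are taken over matrices in $\mathscr A(d,\tau)$ with column sums at most $2$. In (a)--(c), $\Omega$ is random and $K\to\infty$.

(a) If $2\le\xi d\le\frac{1-\xi_0}{144}\ln K$, the worst-case probability of exact recovery tends to zero, even if the law of the observed process is given.

(b) If $\xi d$ stays bounded, the worst-case probability of misclassifying a given pair, conditional on its being observed, stays bounded away from zero, even if that law is given.

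(c) If $\xi d\ge2$ and $T\le\frac{\mu}{4}\tau^{-2}d^2\ln K$, the worst-case probability of exact recovery is at most $1/4+o(1)$.

(d) For every fixed $\Omega$ with $2\le K\le N-9d+2$, two matrices in the class produce the same observed law and different observed subgraphs.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:conv}.\end{IEEEproof}

Parts (a) and (c) match Theorem~\ref{th:main}(a) up to constants, and part (b) matches Theorem~\ref{th:main}(b). Part (b) with $d=1$ also shows that directed networks, unlike symmetric ones, require an upper bound on the weights. Part (d) shows that the randomness of $\Omega$ cannot be dropped from Theorem~\ref{th:main}.

\section{Illustrative Examples}
Two examples show that the existing estimators do not achieve Theorem~\ref{th:main}, even with exact correlations.

\subsection{Pairwise Statistics}
The one-lag and residual estimators of \cite{MSS}, and the estimator of \cite{CWS,VLV}, score a pair using only the correlations of its two signals. By Lemma~\ref{lem:module}, each gives the same score to an edge $(i,j)$ and a non-edge $(i,j')$ of a module. This happens however large $\xi d$ is.

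\subsection{The Granger Estimator}
Take $N=4d$, $\xi=1/2$ and $\tau=\rho^3/16$. Let $2d$ agents form a complete bipartite graph with equal sides, symmetric weights $\alpha/d$ and self-weights $\alpha=\rho/2$. Split the others into pairs joined by the symmetric weight $\tau/d$.

Let $\Omega'$ be the latent set. By \cite[App.~A]{MS}, the error of the Granger estimator $[R_1]_\Omega([R_0]_\Omega)^{-1}$ is
\[
A_{\Omega\Omega'}(I-[A^2]_{\Omega'})^{-1}[A^2]_{\Omega'\Omega}\ \ge\ A_{\Omega\Omega'}[A^2]_{\Omega'\Omega}.
\]
For two observed agents on one side, each latent agent on the other side contributes $2\alpha^3/d^2$ to the lower bound. With high probability, these non-edges therefore score at least $(\rho^3/8-o(1))/d$. Also with high probability, some isolated pair is fully observed, and it scores exactly $\rho^3/(16d)$. Hence no threshold recovers the graph, although $\xi d=N/8$.

\section{Concluding Remarks and Open Issues}
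Over directed networks, the feasibility of tomography is governed by $\xi d$, the scale of the number of observed neighbors per agent. It must diverge for pairwise consistency, and it must be of order at least $\ln K$ for exact recovery. Above that level, the latent agents do not change the order of the required observation time.

Several questions remain. The constants in Theorems~\ref{th:main} and~\ref{th:conv} do not match, and we have not optimized their dependence on $\mu$. We do not claim that the first term of \eqref{eq:main} is the best rate for estimating the weights when $\xi d\gg\ln K$. We do not know whether Theorem~\ref{th:main}(b) holds without the bound on column sums. Finally, Corollary~\ref{cor:ER} concerns the estimator \eqref{eq:est}, and says nothing about the Granger estimator on directed Erd\H{o}s--R\'enyi graphs.

\appendices
\section{Proof of Lemma~\ref{lem:size}}\label{app:size}
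(i) Let
\[
F_u\dfz A^u-D^u=\sum_{s=0}^{u-1}A^{u-1-s}MD^s .
\]
Since $A$ has row sums $\rho$, the entries of $F_u$ lie in $[0,u\rho^{u-1}\delta]$. From $A^u(A^v)^{\top}=D^{u+v}+F_uD^v+A^uF_v^{\top}$ we get
\begin{equation}
[A^u(A^v)^{\top}]_{ik}\le(u+v)\rho^{u+v-1}\delta\qquad(i\ne k).
\label{eq:term}
\end{equation}
Insert this in \eqref{eq:series} and use $\mu^2\sum_{s\ge1}s\rho^{s-1}=1$.

(ii) The first claim follows from \eqref{eq:series} and the Cauchy--Schwarz inequality. By \eqref{eq:series}, $R_0-\mu^2I$ is positive semidefinite, and every entry of $R_t$ is at most $\rho^{|t|}\mu^2/(1-\rho^2)=\rho^{|t|}\mu/(1+\rho)$.

(iii) The last bound gives $\sum_{t\in\mathbb Z}[R_t]_{kk}\le1$. Hence the covariance matrix of $T$ consecutive outputs of one agent has norm at most one, and so does the linear map from the inputs to these outputs. Each entry of $\hat R_t$ is therefore a quadratic form $\bm x^{\top}B\bm x$ in the inputs, with $\|B\|_2\le1/T$ and rank at most $T$. In particular, $\|B\|_F^2\le1/T$.

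The Hanson--Wright inequality \cite[Thm.~1.1]{RV} states that, for independent centered sub-Gaussian coordinates,
\[
\P\big[|\bm x^{\top}B\bm x-\E\bm x^{\top}B\bm x|>s\big]\le2\exp\big(-c\min\{s^2/\|B\|_F^2,\ s/\|B\|_2\}\big),
\]
where $c>0$ depends only on the sub-Gaussian norm. It extends to our infinite input sequence by truncation. Take $s=C\sqrt{(\ln K)/T}$ and sum over the $4K^2$ entries. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:det}}\label{app:det}
Put $\epsilon=\lambda+\delta^2/\zeta+\eta$. Vectors are indexed by $\Omega$, and $R_t^{[\theta]}$ stands for $([R_t]_\Omega)^{[\theta]}$. Let $r_t$ and $\delta_\Omega\le\delta$ be the values of $\hat r_t$ and $\hat\delta$ computed from exact correlations. The entries of any $b\in\mathcal B_j$ sum to at most $3$, so $|\hat r_t-r_t|\le4\eta$. Also $|\hat\delta-\delta_\Omega|\le\eta$. A pair $(\theta,b)$ thus has cost $O(\epsilon)$ if and only if
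\begin{equation}
r_t(k;\theta,b)=O(\epsilon),\qquad \delta_\Omega b_k=O(\epsilon)\qquad(-3\le t\le0,\ k\in\Omega\setminus\{j\}).
\label{eq:good}
\end{equation}

\emph{Step 1: Multiplication by $A$ can be carried out within $\Omega$.}
Let $h\in\{i,j\}$, $k\in\Omega\setminus\{h\}$ and $|t|\le2$. We have $[MR_t]_{hk}=m_{hk}[R_t]_{kk}+[ML_t]_{hk}$, and the first term equals $\tilde m_{hk}[R_t^{[\zeta]}]_{kk}$. By \eqref{eq:typ},
\begin{equation}
[AR_t]_{hk}=a_{hh}[R_t]_{hk}+[\tilde MR_t^{[\zeta]}]_{hk}+O(\lambda).
\label{eq:step1}
\end{equation}

\emph{Step 2: A pair of small cost exists.}
Note that $[R_1]_{jj}-a_{jj}[R_0]_{jj}=[ML_0]_{jj}\in[0,\delta]$. The definition of $\hat a_j$ then gives $|[R_1]_{jj}-\hat a_j[R_0]_{jj}|\le\delta+4\eta$. Hence $\mu^2|\hat a_j-a_{jj}|\le2\delta+4\eta$, and so $\delta|\hat a_j-a_{jj}|=O(\epsilon)$.

Define $b^\star\in\mathcal B_j$ by $b_j^\star=\hat a_j$ and $b_k^\star=\tilde m_{jk}$ for $k\ne j$. For $k\ne j$ and $-3\le t\le1$, transposition and \eqref{eq:step1} yield
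\begin{align*}
[R_{t+1}^{[\zeta]}b^\star]_k&=\hat a_j[R_{-t-1}]_{jk}+[\tilde MR_{-t-1}^{[\zeta]}]_{jk}\\
&=[AR_{-t-1}]_{jk}+O(\epsilon)=[R_{t+1}A^{\top}]_{kj}+O(\epsilon).
\end{align*}
By \eqref{eq:innov}, $r_t(k;\zeta,b^\star)=O(\epsilon)$ for $-3\le t\le0$, and
\begin{equation}
r_1(i;\zeta,b^\star)=\mu^2a_{ij}+O(\epsilon).
\label{eq:oracle}
\end{equation}
Moreover, $\delta_\Omega b_k^\star\le\delta^2/\zeta$ for $k\ne j$. Thus $(\zeta,b^\star)$ satisfies \eqref{eq:good}, and so does the minimizer $(\hat\theta,\hat b)$.

\emph{Step 3: A recursion in the lag.}
We claim that every pair satisfying \eqref{eq:good} obeys, for $t=0,1$,
\begin{equation}
[R_{t+1}^{[\theta]}b]_i=a_{ii}[R_t^{[\theta]}b]_i+[\tilde MR_t^{[\zeta]}b]_i+O(\epsilon).
\label{eq:step3}
\end{equation}
Since $R_{t+1}=AR_t$, \eqref{eq:step1} shows that the coefficients of $b_k$ on the two sides differ by $O(\lambda)$ for each $k\ne i$. The terms containing $b_i$ differ by
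\[
\theta b_i[ML_t]_{ii}-b_i\sum_{\ell\in\Omega}\tilde m_{i\ell}[L_t]_{\ell i}.
\]
The second term is at most $2\delta_\Omega b_i=O(\epsilon)$ in absolute value. The first is at most $\theta b_i\delta$. By nonnegativity,
\[
\mu^2\theta b_i\le[R_0^{[\theta]}b]_i=[R_{-1}]_{ij}-r_{-1}(i;\theta,b)\le\delta+O(\epsilon),
\]
so $\theta b_i\delta=O(\epsilon)$. This proves \eqref{eq:step3}.

\emph{Step 4: The two pairs give the same output.}
Let $g_t=R_t^{[\hat\theta]}\hat b-R_t^{[\zeta]}b^\star$. For $k\ne j$,
\begin{equation}
g_t(k)=r_{t-1}(k;\zeta,b^\star)-r_{t-1}(k;\hat\theta,\hat b),
\label{eq:g}
\end{equation}
so $g_0(k)$ and $g_1(k)$ are $O(\epsilon)$. Subtracting the two instances of \eqref{eq:step3} gives
\[
g_{t+1}(i)=[\tilde MR_t^{[\zeta]}(\hat b-b^\star)]_i+O(\epsilon)\qquad(t=0,1).
\]
For $k\ne j$, entry $k$ of $R_t^{[\zeta]}(\hat b-b^\star)$ equals $g_t(k)+(\zeta-\hat\theta)[R_t]_{kk}\hat b_k$. Entry $j$ is at most $2\delta$ in absolute value, because $\hat b_j=b_j^\star$, and it is multiplied by $\tilde m_{ij}\le\delta/\zeta$. Therefore
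\begin{equation}
g_{t+1}(i)=(\zeta-\hat\theta)\beta_t+O(\epsilon),\qquad
\beta_t\dfz\sum_{k\in\Omega\setminus\{j\}}\tilde m_{ik}[R_t]_{kk}\hat b_k .
\end{equation}
At $t=0$ the left side is $O(\epsilon)$, so $(\zeta-\hat\theta)\beta_0=O(\epsilon)$. All summands are nonnegative, and Lemma~\ref{lem:size}(ii) gives $0\le\beta_1\le\beta_0$. Taking $t=1$, we obtain $g_2(i)=O(\epsilon)$.

By \eqref{eq:oracle} and \eqref{eq:g}, $r_1(i;\hat\theta,\hat b)=\mu^2a_{ij}+O(\epsilon)$. Since $r_{-3}(i;\hat\theta,\hat b)=O(\epsilon)$ by \eqref{eq:good}, the theorem follows. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
Write $\nu\dfz\xi d$, and note that $\nu\le K$.

\begin{lemma}\label{lem:sample}
Let $\nu\ge4$, let $w_1,\dots,w_N\in[0,\delta]$ have sum $\sigma\le1$, and put $X=\xi^{-1}\sum_{\ell\in\Omega}w_\ell$. Condition on $\mathcal S\subseteq\Omega$, for a fixed set $\mathcal S$ of at most three agents. Then $|\E X-\sigma|\le3/\nu$, $\E(X-\E X)^4\le4\sigma/\nu^2$, and
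\[
\P\big[|X-\E X|>\sqrt{2u/\nu}+u/\nu\big]\le2e^{-u}\qquad(u>0).
\]
\end{lemma}
\begin{IEEEproof}
The rest of $\Omega$ is a sample without replacement at rate $\xi'=(K-|\mathcal S|)/(N-|\mathcal S|)$, and $0\le1-\xi'/\xi\le3/K$. Thus
\[
\E X-\sigma=(\xi^{-1}-1)\sum_{\ell\in\mathcal S}w_\ell-(1-\xi'/\xi)\sum_{\ell\notin\mathcal S}w_\ell
\]
is a difference of two numbers in $[0,3/\nu]$.

By \cite[Thm.~4]{Hoeffding}, the expectation of a continuous convex function of the sample sum can only increase if we sample with replacement. In that case the summands are independent and lie in $[0,1/\nu]$, and their variances add up to at most $\sigma/\nu$. The fourth central moment is then at most $3\sigma^2/\nu^2+\sigma/\nu^3$. The tail bound is Bernstein's inequality, which depends only on the moment generating function.
\end{IEEEproof}

\emph{Part (a).} Put $x=(\ln K)/\nu$, and suppose first that $x\le1/400$. For each ordered pair $i\ne k$, apply Lemma~\ref{lem:sample} with $\mathcal S=\{i,k\}$ and $u=7\ln K$ to the six arrays
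\[
w_\ell=m_{i\ell},\qquad w_\ell=d\,m_{i\ell}[L_t]_{\ell k}\quad(|t|\le2).
\]
They are admissible by Lemma~\ref{lem:size}(i). Outside an event of conditional probability at most $12K^{-7}$, all six satisfy
\[
|X-\sigma|\le\sqrt{14x}+7x+3/\nu\le5\sqrt x\le1/4 .
\]
Since $\sum_{i\ne k}\P[i,k\in\Omega]=K(K-1)$, some observed pair fails with probability at most $12K^{-5}\le1/K$. Otherwise every observed agent is $(\xi,5\delta\sqrt x)$-typical. As $\delta^2/\xi=\delta/\nu\le\delta\sqrt x$, Theorem~\ref{th:det} and Lemma~\ref{lem:size}(iii) give \eqref{eq:main}.

If $x>1/400$, we use the fact that every observed agent is $(1,\delta)$-typical. Then $\delta+\delta^2\le40\delta\sqrt x$, and \eqref{eq:main} follows in the same way. The claim on exact recovery holds as soon as the right side of \eqref{eq:main} is below $\mu^2\tau/2$.

\emph{Part (b).} Assume $\kappa\ge1$ and fix $\epsilon\in(0,1)$. Let $L_t'$ be obtained like $L_t$, but keeping only the terms $u\le u_0$ in \eqref{eq:series}. By \eqref{eq:term}, we can choose $u_0=u_0(\epsilon,\mu)$ so that the entries of $L_t-L_t'$ lie in $[0,\epsilon\delta]$. For $|t|\le2$, the row sums of $L_t'$ are at most $B\dfz(u_0+1)\kappa^{u_0+2}$.

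Condition on $i,j\in\Omega$ and fix $t$. For $k\ne i$, let $X_k$ and $\sigma_k$ correspond to the array $w_\ell=d\,m_{i\ell}[L_t']_{\ell k}$. Then $\sum_k\sigma_k\le Bd$. Each $k\notin\{i,j\}$ is observed with conditional probability at most $\xi$. Apply the fourth-moment bound with $\mathcal S=\{i,j,k\}$. For large $\nu$, so that $3/\nu\le\epsilon$, it gives
\[
\P\big[|X_k-\sigma_k|>2\epsilon\text{ for some }k\in\Omega\setminus\{i\}\ \big|\ i,j\in\Omega\big]\le\frac{4(1+B\nu)}{\epsilon^4\nu^2}\longrightarrow0 .
\]
By the same lemma, $\xi^{-1}\sum_{\ell\in\Omega}m_{i\ell}\le2$ with conditional probability tending to one. On that event, replacing $L_t'$ by $L_t$ changes the difference in \eqref{eq:typ} by at most $2\epsilon\delta$.

Hence $i$, and likewise $j$, is $(\xi,4\epsilon\delta)$-typical with conditional probability tending to one. Theorem~\ref{th:det} then bounds $d|\hat c_{ij}-\mu^2a_{ij}|$ by $C(4\epsilon+1/\nu+d\eta)$. Lemma~\ref{lem:size}(iii) shows that $d\eta\to0$ in probability, and $\epsilon$ is arbitrary. \hfill$\blacksquare$

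\section{Proof of Theorem~\ref{th:fixed}}\label{app:fixed}
Let $\lambda=\sup_{t\in\mathbb Z}\max_{i\ne k}[ML_t]_{ik}$, which is at most $\delta$. By nonnegativity, every observed agent is $(1,\lambda)$-typical, whatever $\Omega$ is. In view of Theorem~\ref{th:det}, it suffices to show that $\lambda=O(\chi+\delta^2)$.

For $t\ge1$, the matrix $MF_t$ is a sum of distinct words of length $t+1$ in $D$ and $M$, each with at least two factors $M$. Grouping all such words by their last two factors $M$ gives
\[
MF_t\le\sum_{u+v+w=t-1}A^uMD^vMD^w\le\sum_{u+v+w=t-1}\rho^{v+w}A^uM^2 .
\]
For $i\ne k$, we have
\[
[A^uM^2]_{ik}\le\rho^u\chi+[F_u]_{ik}[M^2]_{kk}\le\rho^u(\chi+u\delta^2).
\]
Thus $[MF_t]_{ik}\le t^3\rho^{t-1}(\chi+\delta^2)=O(\chi+\delta^2)$, uniformly in $t$.

Set $F_t=0$ for $t\le0$. The off-diagonal part of \eqref{eq:innov}, together with $[R_{t+1}]_{kk}\le1$, gives $L_t\le L_{t+1}A^{\top}+M^{\top}+F_t$. Multiplying by $M$, we find for $i\ne k$ that
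\[
[ML_t]_{ik}\le\sum_h[ML_{t+1}]_{ih}\,a_{kh}+O(\chi+\delta^2).
\]
The term $h=i$ is at most $\delta^2$, and the other terms add up to at most $\rho\lambda$. Taking the supremum yields $\mu\lambda=O(\chi+\delta^2)$.

If $A$ is symmetric, then $R_t=\mu^2A^t(I-A^2)^{-1}$ for $t\ge0$. Hence $R_2=R_2^{\top}$ and $R_1-R_3^{\top}=\mu^2A$. The error in \eqref{eq:est} is then at most $2\eta+2\eta\sum_k\hat b_k\le8\eta$. \hfill$\blacksquare$

\section{Proofs of Lemma~\ref{lem:module} and Theorem~\ref{th:conv}}\label{app:conv}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:module}]
Let $z$ denote the unit delay, identified with a point of the unit circle, and put $\psi=\alpha z/(1-\alpha z)$. For agents outside $U$, let $\bm s_k=\mu(1-\alpha z)^{-1}\bm x_k$. These processes are independent, with a common spectral density $S$. A bar denotes the average over a block. Then
\[
\bm y_j=\bm s_j+\psi\bar{\bm s}_{H_1}+\psi^2\bar{\bm y}_U,\qquad
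\bm y_{j'}=\bm s_{j'}+\psi\bar{\bm s}_{H_2}+\psi^2\bar{\bm y}_U,
\]
so $\bm y_j$ and $\bm y_{j'}$ have the same spectral density. Furthermore,
\[
\bm y_i=\bm s_i+\frac q\alpha\,\psi\,\big[\bar{\bm y}_{H_1}+\bar{\bm y}_{J_1}+\bar{\bm y}_{P_1}+\alpha^{-2}\bar{\bm y}_{J_2}+\bar{\bm y}_{P_2}\big].
\]
In the bracket, the coefficient of $\bar{\bm s}_{J_1}$ is $1+\psi$, that of $\bar{\bm s}_{H_1}$ is $1+\psi+\psi^2$, and that of $\bar{\bm s}_{H_2}$ is $\alpha^{-2}\psi+\psi^2$. The process $\bm s_{j'}$ does not appear.

The term $\bar{\bm y}_U$ contributes equally to the cross-spectra of $\bm y_i$ with $\bm y_j$ and with $\bm y_{j'}$. Their difference is therefore $q\psi S/(\alpha d)$ times
\[
(1+\psi)+(1+\psi+\psi^2)\psi^*-(\alpha^{-2}\psi+\psi^2)\psi^*=|1+\psi|^2-|\psi/\alpha|^2,
\]
where $\psi^*$ is the complex conjugate. This vanishes for $|z|=1$, because $1+\psi=1/(1-\alpha z)$ and $\psi/\alpha=z/(1-\alpha z)$.
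\end{IEEEproof}

We turn to Theorem~\ref{th:conv}. To \emph{flip} a module is to exchange the agents assigned to $J_1$ and $J_3$. Call a module \emph{ambiguous} if exactly two of its agents are observed, one in $V$ and one in $J_1\cup J_3$. In (a), (b) and (d), the network consists of disjoint modules and isolated agents, which evolve independently. By Lemma~\ref{lem:module}, flipping an ambiguous module changes the observed subgraph and preserves the observed law. As before, $\nu=\xi d$.

\emph{Part (d).} Build one ambiguous module from two observed and $9d-2$ latent agents, and compare it with its flip.

\emph{Part (b).} In both (a) and (b), $d/N=\nu/K\to0$. For large $K$, the number $x=K/(N-9d)$ thus satisfies $x\le2\xi$ and $1-x\ge(1-\xi_0)/2$. Given that two specified agents of a module are observed, the probability that no other agent of it is observed equals
\begin{equation}
\prod_{s=0}^{9d-3}\Big(1-\frac{K-2}{N-2-s}\Big)\ge(1-x)^{9d}\ge\exp\Big(-\frac{36\nu}{1-\xi_0}\Big),
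\label{eq:avoid}
\end{equation}
where we used $1-x\ge e^{-x/(1-x)}$. Take one module, with $i\in V$ and $j\in J_1$. For either this network or its flip, the conditional error probability at $(i,j)$ is at least half the right side of \eqref{eq:avoid}.

\emph{Part (a).} Take $\lfloor N/(9d)\rfloor$ modules, which is at least $K/(10\nu)$ for large $K$. Flip each according to an independent fair coin. The number $W$ of ambiguous modules depends only on $\Omega$.

A module has $2d^2$ candidate pairs. Each is observed with probability at least $\xi^2/2$, and \eqref{eq:avoid} is at least $K^{-1/4}$. Hence
\[
\E W\ge\frac{K}{10\nu}\,\nu^2K^{-1/4}\ge\frac{K^{3/4}}5 .
\]
Now reveal the elements of $\Omega$ one at a time. For two possible values of a draw, the transposition of these values couples the completed samples so that they differ by at most one exchange. One exchange alters $W$ by at most $2$. The Doob martingale of $W$ thus has increments bounded by $2$, and $W$ has variance at most $4K$. By Chebyshev's inequality, $W\to\infty$ in probability.

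Given $\Omega$ and the coins of the other modules, the $2^W$ settings of the ambiguous modules are equally likely. They produce the same observed law and distinct observed subgraphs. The average success probability is therefore at most $\E[2^{-W}]\to0$.

\emph{Part (c).} We use Fano's inequality, as is customary for such bounds (see, e.g., \cite{BIM}), and we allow the estimator to see all $N$ signals. Arrange the agents on a circle. The \emph{candidate} edges let each agent listen to its next $\min\{d,N-1\}$ agents. Give each candidate weight $0$ or $\tau/d$ by an independent fair coin, and complete the rows with self-weights. The column sums are at most $\rho+\tau\le1$. Thus $\|A\|_2^2\le\rho$, and the eigenvalues of $R_0$ lie in $[\mu^2,\mu]$.

Let $A$ and $A'$ differ in one candidate $(i,j)$, so that $\|A'-A\|_F=\sqrt2\,\tau/d$. We bound the Kullback--Leibler divergence between their trajectories. Each of the $T+2$ transitions contributes
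\[
\frac{\tau^2}{2\mu^2d^2}\,\E\big(\bm y_j(n)-\bm y_i(n)\big)^2\le\frac{\tau^2}{\mu d^2}.
\]
For the initial state, subtracting the Lyapunov equations gives
\[
R_0'-R_0=A(R_0'-R_0)A^{\top}+\big(A'R_0'A'^{\top}-AR_0'A^{\top}\big),
\]
whence $\|R_0'-R_0\|_F\le2\|A'-A\|_F$. The symmetrized divergence of the initial laws is
\[
\tfrac12\operatorname{tr}\big[R_0^{-1}(R_0'-R_0)R_0'^{-1}(R_0'-R_0)\big]\le\frac{4\tau^2}{\mu^4d^2}.
\]
The total divergence is therefore at most $\frac14\ln K+O(1)$.

Fix $\Omega$. The $K$ circular gaps between consecutive observed agents sum to $N$, so fewer than $N/d\le K/2$ of them exceed $d$. Hence $\Omega$ contains at least $K/2$ candidates. Generate the coins by drawing a uniform configuration and then reversing one of these candidates, chosen uniformly. The result is again uniform. Reveal the configuration before the reversal. Exact recovery then identifies the reversed candidate.

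By Fano's inequality, one of $m$ equally likely hypotheses, each within divergence $\Delta$ of a common law, can be identified with probability at most $(\Delta+\ln2)/\ln m$. Here this bound is at most $(\frac14\ln K+O(1))/\ln(K/2)=1/4+o(1)$. Averaging over $\Omega$ completes the proof. \hfill$\blacksquare$

\end{document}
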